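# Self-Globalizing Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

A distributionally robust constraint makes no explicit promise outside its ambiguity set. Its globalized counterpart bounds the violation there by a tolerance times the distance to the set. We determine when this protection is automatic, in the sense that one finite tolerance makes the two constraints equivalent for all losses of a given range. Take the type-1 Wasserstein distance, a compact convex support, and a weakly closed convex ambiguity set. We prove that the protection is automatic if and only if the set is the intersection of finitely many Lipschitz moment equalities, with interior targets, and a probability-metric ball of positive radius generated by 1-Lipschitz functions. In the same setting we characterize the sets that protect all chance constraints, and we show that Wasserstein balls minimize the product of tolerance and diameter up to a factor of four among sets of less than full diameter. Under symmetry or unimodality about a given point, or a prescribed marginal, a generic continuous loss admits no finite tolerance. On the whole space, prescribing interior values for all moments up to degree $2k$ gives automatic protection exactly when $k=1$, or $k=2$ in dimension one. In the other cases we find the exact order of the cost of globalization.

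*Key words*: Distributionally robust optimization; globalized robustness; shadow price; moment problems.

## 1. Introduction

An ambiguity set records what a decision maker believes about an unknown distribution. Like any model, it can be slightly wrong, so it matters how much of a worst-case guarantee survives a small error in the set.

*Distributionally robust optimization* offers many ambiguity sets. Some prescribe moments (Bertsimas and Popescu 2005, Delage and Ye 2010, Wiesemann et al. 2014). Some impose shape properties such as symmetry and unimodality (Popescu 2005). Others are balls in a $\phi$-divergence (Ben-Tal et al. 2013) or a transport distance (Mohajerin Esfahani and Kuhn 2018, Blanchet and Murthy 2019, Gao and Kleywegt 2022). In each case the constraint is imposed only on the members of the set.

*Globalized robustness* also controls what happens outside the set. The idea is due to Ben-Tal et al. (2006, 2017), and related criteria appear in robust satisficing (Long et al. 2022) and decision theory (Cerreia-Vioglio et al. 2020). Liu et al. (2022) carry it over to ambiguity sets by allowing a violation of at most $\gamma$ times the distance to the set. For a Wasserstein ball they identify $\gamma$ as a cap on a dual variable, which they call a shadow price; Zhang et al. (2022) extend this duality. The cap is inactive once it exceeds the optimal dual variable. Appendix EC.4 of Liu et al. (2022) shows that, for radius $\theta$ and a loss with values in an interval of length one, this happens no later than $\gamma=1/\theta$.

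A Wasserstein ball therefore provides globalized robustness without being asked to. We call an ambiguity set with this property *self-globalizing*, and we ask which sets have it. The answer separates the models in which $\gamma$ only tightens an existing guarantee from those in which it supplies a new one.

The closest earlier work is Ball and Kattwinkel (2024). They ask whether a maxmin guarantee remains approximately valid at distributions weakly close to the ambiguity set, and they show that it often does not. They introduce a richness property that ensures it does (roughly, weak proximity to the set implies proximity in total variation) and verify it for several common sets. Our Lemma 1(ii) is the linear-rate form of their idea. It is also known that a Slater condition yields linear error bounds, in general (Robinson 1975) and for moment sets (Sun and Xu 2016, Liu et al. 2019). Gotoh et al. (2025) study the related sensitivity of a fixed loss to the size of the set.

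Our main result is a converse. We assume no description of the ambiguity set, and we deduce from its stability that it has a Lipschitz description with finitely many equalities and a Slater point. Gauvin (1977) is a finite-dimensional analogue for a given system of constraints. We are not aware of an earlier converse for ambiguity sets.

We make four contributions. In the first three, the support is compact and convex and the ambiguity set is convex and weakly closed.

1. We characterize the self-globalizing sets for the type-1 Wasserstein distance as intersections of finitely many Lipschitz moment equalities, with interior targets, and a Lipschitz probability-metric ball (Theorem 1). These are also the sets for which Wasserstein and total variation globalization agree up to rescaling $\gamma$. For chance constraints, a ball alone accounts for all cases (Theorem 2).
2. We prove dimension-free limits on what such a set can express (Theorem 3). They imply that no sequence of ambiguity sets can shrink to a point while keeping a bounded shadow price. For the standard structural sets, a generic continuous loss has an infinite shadow price (Corollary 1).
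3. We classify the self-globalizing sets for symmetric probability metrics generated by Lipschitz functions, for higher powers of a norm as transport cost, and for smooth $\phi$-divergences (Theorem 4 and Proposition 2).
4. On possibly unbounded supports, we give an exact criterion for sets defined by finitely many moment equalities with interior targets. For polynomial moments on $\mathbb R^I$ we evaluate the criterion and find the sharp rate at which the globalized counterpart approaches the distributionally robust one (Theorem 5).

Section 2 defines the shadow price and gives two examples. Section 3 treats the type-1 Wasserstein distance, and Section 4 treats other metrics and unbounded supports. The proofs are in Appendix EC.1.

**Notation.** The support $\Xi\subseteq\mathbb R^I$ is closed and convex, and $\mathcal P(\Xi)$ is the set of distributions on it. Distances and Lipschitz constants refer to a fixed norm $\|\cdot\|$. A *loss* is a bounded Borel function on $\Xi$, and $\operatorname{osc}(f)=\sup f-\inf f$. The indicator of $A$ is $\mathbf 1_A$. A set $A\subseteq\Xi$ is an *$r$-net* if $\operatorname{dist}(\boldsymbol\xi,A)\le r$ for all $\boldsymbol\xi\in\Xi$. We write $d_{\|\cdot\|^\alpha}$ for the optimal transport cost with ground cost $\|\boldsymbol\xi-\boldsymbol\zeta\|^\alpha$. For $\alpha=1$ this is the Wasserstein distance $d_{\rm W}$. For $\alpha=0$, with $0^0=0$, it is $d_{\rm TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P[A]-\mathbb Q[A]|$. A family of functions $\mathcal H\ni0$, not necessarily symmetric, generates the probability metric $d_{\mathcal H}(\mathbb P,\mathbb Q)=\sup_{h\in\mathcal H}\{\mathbb E_{\mathbb P}[h]-\mathbb E_{\mathbb Q}[h]\}$.

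## 2. Model

Fix a nonempty ambiguity set $\mathcal F\subseteq\mathcal P(\Xi)$ and a statistical metric $d$, and write
$$\sigma(f)=\sup_{\mathbb Q\in\mathcal F}\mathbb E_{\mathbb Q}[f],\qquad d(\mathbb P,\mathcal F)=\inf_{\mathbb Q\in\mathcal F}d(\mathbb P,\mathbb Q).$$
A decision $\boldsymbol x$ enters only through its loss $f=f(\boldsymbol x,\cdot)$. The distributionally robust counterpart is $\sigma(f)\le0$. The globalized counterpart of Liu et al. (2022) is
$$\mathbb E_{\mathbb P}[f]\le\gamma\cdot d(\mathbb P,\mathcal F)\qquad\forall\mathbb P\in\mathcal P(\Xi).\tag{1}$$
Define the *shadow price* of $f$ by
$$\gamma^\star(f)=\inf\big\{\gamma>0\ \big|\ \mathbb E_{\mathbb P}[f]\le\sigma(f)+\gamma\cdot d(\mathbb P,\mathcal F)\ \ \forall\mathbb P\in\mathcal P(\Xi)\big\},$$
with $\inf\emptyset=\infty$. It is the rate at which the guarantee $\sigma(f)$ can deteriorate outside $\mathcal F$.

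**Definition 1.** *The unit shadow price of $\mathcal F$ is $\Gamma(\mathcal F)=\sup\{\gamma^\star(f)\mid 0\le f\le1\}$. The set $\mathcal F$ is self-globalizing if $\Gamma(\mathcal F)<\infty$.*

Unless stated otherwise, $d=d_{\rm W}$. Two facts follow directly from the definitions.

**Observation 1.** *For nonconstant $f$ we have $\gamma^\star(f)\le\Gamma(\mathcal F)\operatorname{osc}(f)$. Hence, if all losses in a model have oscillation at most $B$, then (1) and the distributionally robust counterpart have the same feasible decisions for every $\gamma>B\,\Gamma(\mathcal F)$.*

**Observation 2.** *For any $\mathcal F$, the shadow price of a Lipschitz loss is at most its Lipschitz constant.*

The next two examples show that extra information can improve a guarantee and destroy its stability.

**Example 1.** *Let $\Xi=[0,1]$, $0<\mu<a\le1/2$ and $f=\mathbf 1_{[a,1]}$. Let $\mathcal F$ consist of all distributions with mean $\mu$. Then $\sigma(f)=\mu/a$, attained on $\{0,a\}$. Since $f(\xi)\le\xi/a$, we have $\gamma^\star(f)\le1/a$. Moving mass from $0$ to $a$ shows that equality holds.*

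**Example 2.** *Require in addition that the distribution be unimodal about $0$, that is, a mixture of uniform distributions on intervals $[0,b]$. The inequality $(1-a/b)^+\le b/(4a)$ gives $\sigma(f)=\mu/(2a)$, attained by mixing $b=0$ and $b=2a$. In this worst case, move the mass of $[a-s,a]$ to $a$. The expectation rises by order $s$ at a transport cost of order $s^2$. Thus $\gamma^\star(f)=\infty$.*

## 3. Characterization and Implications

Until Section 4.3 we work under the following assumption.

**Assumption 1.** *The support $\Xi$ is compact and convex, with nonempty interior and diameter $D$. The set $\mathcal F$ is nonempty, convex and weakly closed.*

### 3.1. Characterization: Finitely Many Moments and a Ball

For $\gamma>0$, the smallest $\gamma$-Lipschitz function above a loss $f$ is
$$f_\gamma(\boldsymbol\xi)=\sup_{\boldsymbol\zeta\in\Xi}\{f(\boldsymbol\zeta)-\gamma\|\boldsymbol\zeta-\boldsymbol\xi\|\}.$$
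Part (i) of the next lemma is a form of the known Wasserstein duality.

**Lemma 1.** *(i) For any closed convex $\Xi$, nonempty $\mathcal F$, loss $f$ and $\gamma>0$,*
$$\sup_{\mathbb P\in\mathcal P(\Xi)}\{\mathbb E_{\mathbb P}[f]-\gamma\cdot d_{\rm W}(\mathbb P,\mathcal F)\}=\sigma(f_\gamma).$$
*Hence $\gamma^\star(f)\le\gamma$ if and only if $\sigma(f_\gamma)=\sigma(f)$.*

*(ii) Under Assumption 1, $\Gamma(\mathcal F)$ is the least constant $C$ such that $d_{\rm TV}(\mathbb P,\mathcal F)\le C\,d_{\rm W}(\mathbb P,\mathcal F)$ for all $\mathbb P$. Its value is unchanged if Definition 1 is restricted to maxima of finitely many concave Lipschitz functions. Moreover,*
$$1/\Gamma(\mathcal F)=\inf\{\operatorname{osc}(f)\mid f\text{ is 1-Lipschitz and }\gamma^\star(f)=1\}.\tag{2}$$

The property is thus already decided by the piecewise concave losses for which Liu et al. (2022) give tractable reformulations. We can now state the main result.

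**Theorem 1 (Characterization).** *Under Assumption 1, the following are equivalent.*

*(a) The set $\mathcal F$ is self-globalizing.*

*(b) There is $\delta>0$ such that every 1-Lipschitz loss with $\operatorname{osc}(f)\le\delta$ has $\gamma^\star(f)<1$.*

*(c) For some $\alpha\in[0,1)$ there is $C<\infty$ such that $d_{\|\cdot\|^\alpha}(\mathbb P,\mathcal F)\le C\,d_{\rm W}(\mathbb P,\mathcal F)$ for all $\mathbb P$.*

*(d) The set has the form*
$$\mathcal F=\big\{\mathbb Q\in\mathcal P(\Xi)\ \big|\ \mathbb E_{\mathbb Q}[\boldsymbol g]=\mathbb E_{\mathbb Q_0}[\boldsymbol g],\ \ d_{\mathcal H}(\mathbb Q,\mathbb Q_0)\le\theta\big\}.\tag{3}$$
*Here $\theta>0$, $\mathcal H$ is a family of 1-Lipschitz functions, $\boldsymbol g$ is a vector of $m\ge0$ functions that are 1-Lipschitz, and $\mathbb E_{\mathbb Q_0}[\boldsymbol g]$ lies in the relative interior of $\operatorname{conv}\boldsymbol g(\Xi)$.*

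*If these statements hold, then (c) holds for every $\alpha\in[0,1)$.*

Every weakly closed convex set is cut out by some family of Lipschitz inequalities. The content of (d) is that only finitely many equalities occur and that all the remaining constraints have a common positive slack at one distribution.

Form (3) includes Wasserstein balls of positive radius. It also includes the moment sets in Section 4.4 of Liu et al. (2022) when their moment functions are Lipschitz, with the Dirac distribution at the prescribed mean as center. Theorem 1 says that moment conditions and probability-metric balls account for all self-globalizing sets.

Statements (b) and (c) describe what happens for every other set. By (b), the Lipschitz bound of Observation 2 is attained by losses of arbitrarily small oscillation. For (c), note that $d_{\rm W}\le D^{1-\alpha}d_{\|\cdot\|^\alpha}$ always holds. For sets of the form (3), all these metrics therefore give the same globalized counterpart up to a bounded rescaling of $\gamma$. For any other set, none of them measures the distance to $\mathcal F$ comparably to $d_{\rm W}$.

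**Remark 1.** *Containing a Wasserstein ball is not sufficient. On $[0,1]$, let $b_n$ be tent functions of height one whose disjoint supports lie in $(0,1/2]$ and shrink to $0$. The set $\{\mathbb Q\mid\mathbb E_{\mathbb Q}[b_n]\le1/2\ \forall n\}$ contains the ball of radius $1/4$ around $\delta_1$, but it violates Theorem 3(ii) below.*

**Remark 2.** *The radius in (3) cannot be bounded below in terms of $\Gamma(\mathcal F)$. On $[-1,1]$ and for $0<\eta<1$, the set $\{\mathbb Q\mid|\mathbb E_{\mathbb Q}[\tilde\xi]|\le\eta\}$ has unit shadow price at most one, yet any representation (3) of it has $\theta\le\eta$.*

### 3.2. Globalized Chance Constraints

A chance constraint has the loss $\mathbf 1_A-\varepsilon$, where $A$ is the unsafe set. The relevant constant is
$$\Gamma_{\rm C}(\mathcal F)=\sup\{\gamma^\star(\mathbf 1_A)\mid A\subseteq\Xi\text{ Borel}\}\le\Gamma(\mathcal F).$$

**Theorem 2 (Chance constraints).** *Under Assumption 1, $\Gamma_{\rm C}(\mathcal F)<\infty$ if and only if $\mathcal F$ is contained in a ball $\mathcal B=\{\mathbb Q\mid d_{\mathcal H}(\mathbb Q,\mathbb Q_0)\le\theta\}$, with $\theta>0$ and $\mathcal H$ a family of 1-Lipschitz functions, such that*
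$$\sup_{\mathbb Q\in\mathcal F}\mathbb Q[A]=\sup_{\mathbb Q\in\mathcal B}\mathbb Q[A]\qquad\text{for every Borel set }A.$$

### 3.3. Implications for the Choice of Ambiguity Set

The next bounds do not depend on the dimension or the norm.

**Theorem 3 (Resolution limits).** *Let Assumption 1 hold, and let $\Gamma\in(0,\infty)$ satisfy $\Gamma_{\rm C}(\mathcal F)\le\Gamma$.*

*(i) Every closed $r$-net with $r<1/\Gamma$ carries a member of $\mathcal F$.*

*(ii) The largest atom $a(\boldsymbol\xi)=\max_{\mathbb Q\in\mathcal F}\mathbb Q[\{\boldsymbol\xi\}]$ is positive everywhere, and $\ln a$ is $\Gamma$-Lipschitz.*

*(iii) The Wasserstein diameter of $\mathcal F$ is at least $\min\{D,1/(2\Gamma)\}$.*

*(iv) If also $\Gamma(\mathcal F)\le\Gamma$, then $m$ in (3) can be taken smaller than the cardinality of any $r$-net with $r<1/(2\Gamma)$.*

Part (i) parallels the existence of positive quadrature rules on sufficiently dense nodes (Mhaskar et al. 2001). Here it holds for sets with infinitely many constraints.

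**Wasserstein Balls.** A ball of radius $\theta$ has diameter at most $2\theta$ and unit shadow price at most $1/\theta$, so the product of the two is at most $2$. By (iii), the product is at least $1/2$ for every self-globalizing set of diameter less than $D$. Wasserstein balls are thus optimal within a factor of four.

**Data-Driven Sets.** By (iii), ambiguity sets whose diameters tend to zero have unit shadow prices tending to infinity, however they are built from the data. In contrast, the globalized counterpart can hold $\gamma$ fixed while its radius tends to zero. Its second parameter cannot be replaced by a better choice of a shrinking ambiguity set.

**Structural Information.** Part (ii) rules out $\{\mathbb Q\mid\mathbb Q[S]\ge p\}$ for any nonempty closed $S\ne\Xi$ and $p\in(0,1]$, because $a$ jumps at the edge of $S$. When (i) fails at every scale, a stronger conclusion holds. Recall that a set is meager if it is a countable union of nowhere dense sets.

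**Proposition 1 (Generic fragility).** *Under Assumption 1, suppose that for every $r>0$ some closed $r$-net carries no member of $\mathcal F$. Then the continuous losses with a finite shadow price form a meager subset of $C(\Xi)$ in the uniform norm.*

**Corollary 1.** *Under Assumption 1, the conclusion of Proposition 1 holds, and $\Gamma_{\rm C}(\mathcal F)=\infty$, in each of the following cases.*

*(i) The atoms of all members lie in one countable set. This covers Kullback–Leibler balls and sets of distributions unimodal about a given mode.*

*(ii) All members have the same marginal distribution of $\tilde\xi_1$.*

*(iii) All members are symmetric about a given point.*

*(iv) $I\ge2$ and $\mathcal F$ is the closed convex hull of product distributions with a common mean.*

## 4. Extensions to Other Metrics and Supports

### 4.1. Probability Metrics

Let $\mathcal L$ be a convex symmetric family of 1-Lipschitz functions that is closed under uniform limits and under adding constants. Up to scaling, such families generate the bounded Lipschitz and Fortet–Mourier metrics on a compact support. They also generate maximum mean discrepancies with Lipschitz feature maps.

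**Theorem 4.** *Under Assumption 1, $\mathcal F$ is self-globalizing for $d=d_{\mathcal L}$ if and only if it has a representation as in Theorem 1(d) with $g_1,\dots,g_m\in\mathcal L$ and $\mathcal H\subseteq\mathcal L$.*

For $d=d_{\rm TV}$, every ambiguity set has unit shadow price at most one.

### 4.2. Optimal Transport Costs and $\phi$-Divergences

Let $\phi\ge0$ be convex, differentiable at $1$, and zero only at $1$. Define $d_\phi(\mathbb P\,|\,\mathbb Q)$ as usual, charging $\lim_{t\to\infty}\phi(t)/t$ per unit of mass of $\mathbb P$ that is singular with respect to $\mathbb Q$.

**Proposition 2.** *Let Assumption 1 hold.*

*(i) For $d=d_{\|\cdot\|^\rho}$ with $\rho>1$, the only self-globalizing set is $\mathcal P(\Xi)$.*

*(ii) For $d=d_\phi$, the self-globalizing sets are exactly the sets $\mathcal P(A)$ with $A\subseteq\Xi$ nonempty and closed.*

For these metrics, globalization is automatic only in classical robust optimization.

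### 4.3. Moment Ambiguity Sets on Unbounded Supports

We now drop Assumption 1 and return to $d_{\rm W}$, with the Euclidean norm. Let $\boldsymbol g:\Xi\to\mathbb R^m$ be Borel, let $\boldsymbol y_0$ be an interior point of $\operatorname{conv}\boldsymbol g(\Xi)$, and set
$$\mathcal F_{\rm M}=\{\mathbb Q\in\mathcal P(\Xi)\mid\mathbb E_{\mathbb Q}[\boldsymbol g]=\boldsymbol y_0\}.$$
Let $\mathcal N$ be the family of functions $p=v+\boldsymbol\lambda^\top(\boldsymbol g-\boldsymbol y_0)$ that are nonnegative on $\Xi$ and have $v\le1$. By Lemma 1(i), the largest gap between the globalized and the distributionally robust value is
$$\Delta(\gamma)=\sup_{0\le f\le1}\{\sigma(f_\gamma)-\sigma(f)\}.$$

**Theorem 5 (Moment sets).** *(i) The set $\mathcal F_{\rm M}$ is self-globalizing if and only if the functions $\min\{p,1\}$, $p\in\mathcal N$, have a common Lipschitz constant.*

*(ii) Let $\Xi=\mathbb R^I$, and let $\boldsymbol g$ list all monomials of degrees $1$ to $2k$. Put $\beta=k-1$ if $I\ge2$, and $\beta=(k-2)^+$ if $I=1$. Then $\mathcal F_{\rm M}$ is self-globalizing if and only if $\beta=0$. If $\beta>0$, there are $c,C>0$, depending only on $I$, $k$ and $\boldsymbol y_0$, such that*
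$$c\,\gamma^{-2k/\beta}\le\Delta(\gamma)\le C\,\gamma^{-2k/\beta}\qquad\text{for all large }\gamma.$$

Prescribing mean, variance, skewness and kurtosis on the line thus keeps the shadow price bounded. Prescribing six moments on the line, or four in the plane, does not. For second moments the bound is explicit and free of the dimension.

**Proposition 3 (Covariance information).** *Let $\mathcal F$ consist of all distributions on $\mathbb R^I$ with mean $\boldsymbol\mu$ and covariance at most $\boldsymbol\Sigma\succ\boldsymbol0$. If $0\le f\le1$ and $\sigma(f)=\varepsilon$, then*
$$\gamma^\star(f)\le2\sqrt{\varepsilon/\lambda_{\min}(\boldsymbol\Sigma)}.$$
*For each $\varepsilon\in(0,1)$, equality holds for some indicator loss.*

## 5. Conclusion

On a compact convex support, a closed convex ambiguity set is self-globalizing for the type-1 Wasserstein distance exactly when it consists of finitely many Lipschitz moment equalities, with interior targets, and a Lipschitz ball. For these sets, only tolerances up to the unit shadow price times the range of the loss can affect a decision. For every other set, each finite tolerance changes the constraint for some loss of unit range.

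Three limitations remain. The characterizations concern bounds that are uniform over losses, and for finiteness loss by loss we have only the necessary condition in Proposition 1. On unbounded supports we treat only finitely many moment conditions. Finally, our results delimit the range in which $\gamma$ matters, but they do not select $\gamma$ from data.

# E-Companion to "Self-Globalizing Ambiguity Sets"

## EC.1. Proofs

We abbreviate $\mathbb E_{\mathbb P}[f]$ to $\mathbb Pf$. We use Sion's (1958) theorem in the following form: for a function that is affine and continuous in each argument, a minimum over a compact convex set commutes with a supremum over a convex set. Under Assumption 1, $\mathcal F$ is compact and metrizable in the weak topology.

**Proof of Lemma 1.** (i) For $\mathbb Q\in\mathcal F$ and any $\mathbb P$,
$$\mathbb Pf\le\mathbb Pf_\gamma\le\mathbb Qf_\gamma+\gamma\,d_{\rm W}(\mathbb P,\mathbb Q).$$
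This proves "$\le$".

For the converse, fix $\mathbb Q\in\mathcal F$ and $\delta>0$. Partition $\Xi$ into countably many nonempty Borel cells $C_j$ of diameter at most $\delta$. Choose $\boldsymbol\xi_j\in C_j$ and $\boldsymbol\zeta_j\in\Xi$ with
$$f(\boldsymbol\zeta_j)-\gamma\|\boldsymbol\zeta_j-\boldsymbol\xi_j\|\ge f_\gamma(\boldsymbol\xi_j)-\delta.$$
Moving the $\mathbb Q$-mass of each $C_j$ to $\boldsymbol\zeta_j$ gives a distribution $\mathbb P$ with
$$\mathbb Pf-\gamma\,d_{\rm W}(\mathbb P,\mathbb Q)\ge\mathbb Qf_\gamma-(1+2\gamma)\delta.$$
Let $\delta\to0$ and take the supremum over $\mathbb Q$.

(ii) For $0\le f\le1$ we have $\mathbb Pf-\sigma(f)\le d_{\rm TV}(\mathbb P,\mathcal F)$. Also, $d_{\rm TV}(\mathbb P,\mathbb Q)$ is the supremum of $\mathbb Pf-\mathbb Qf$ over Lipschitz $f:\Xi\to[0,1]$. Sion's theorem therefore gives
$$d_{\rm TV}(\mathbb P,\mathcal F)=\sup\{\mathbb Pf-\sigma(f)\mid f:\Xi\to[0,1]\text{ Lipschitz}\}.$$
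An $L$-Lipschitz $f:\Xi\to[0,1]$ is a uniform limit of finite maxima $\max\{0,\max_j(f(\boldsymbol\xi_j)-L\|\cdot-\boldsymbol\xi_j\|)\}$. The supremum may thus be restricted to these piecewise concave functions. The first two claims follow.

Observation 1 gives "$\le$" in (2). For the converse, let $f:\Xi\to[0,1]$ be Lipschitz with $t=\gamma^\star(f)>0$. Then $t<\infty$, $f_t\ge f$ and $\sigma(f_t)=\sigma(f)$, so $\gamma^\star(f_t)\ge t$. Hence $f_t/t$ is 1-Lipschitz, has shadow price one, and has oscillation at most $1/t$. Now let $t$ approach $\Gamma(\mathcal F)$. If $\Gamma(\mathcal F)=0$, both sides of (2) are infinite. $\square$

The next lemma is used for Theorems 1–3. For a nonempty Borel set $A$, put
$$R_{A,\gamma}=(\mathbf 1_A)_\gamma=(1-\gamma\operatorname{dist}(\cdot,A))^+.$$

**Lemma EC.1.** *Let Assumption 1 hold, and let $\Gamma_{\rm C}(\mathcal F)\le\Gamma\in(0,\infty)$.*

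*(i) If a Borel set $A$ is an $r$-net with $r<1/\Gamma$, then $\sigma(\mathbf 1_A)=1$.*

*(ii) The function $a$ of Theorem 3 is positive, and $\ln a$ is $\Gamma$-Lipschitz.*

*(iii) There is $\mathbb Q_0\in\mathcal F$ with support $\Xi$ such that every continuous $g$ with $\sigma(g)\le0=\mathbb Q_0g$ satisfies $\mathbb Qg=0$ for all $\mathbb Q\in\mathcal F$.*

**Proof of Lemma EC.1.** By Lemma 1, $\sigma(R_{A,\Gamma})=\sigma(\mathbf 1_A)$ for every nonempty Borel set $A$.

(i) For an $r$-net we have $R_{A,\Gamma}\ge1-\Gamma r+\Gamma r\,\mathbf 1_A$. Thus $\sigma(\mathbf 1_A)\ge1-\Gamma r+\Gamma r\,\sigma(\mathbf 1_A)$, which forces $\sigma(\mathbf 1_A)=1$.

(ii) The maximum defining $a$ is attained by upper semicontinuity. Taking $A=\{\boldsymbol\xi\}$ gives
$$a(\boldsymbol\xi)=\sigma(R_{\{\boldsymbol\xi\},\Gamma})\ge(1-\Gamma\|\boldsymbol\xi-\boldsymbol\zeta\|)\,a(\boldsymbol\zeta).$$
Apply this along $n$ equal steps of the segment between the two points and let $n\to\infty$. We obtain $a(\boldsymbol\xi)\ge e^{-\Gamma\|\boldsymbol\xi-\boldsymbol\zeta\|}a(\boldsymbol\zeta)$. If $\boldsymbol\zeta$ lies in the support of some $\mathbb Q\in\mathcal F$, then $a(\boldsymbol\zeta)\ge\mathbb QR_{\{\boldsymbol\zeta\},\Gamma}>0$. Both claims follow.

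(iii) Let $(\mathbb Q_j)_{j\ge1}$ be weakly dense in $\mathcal F$, and set $\mathbb Q_0=\sum_j2^{-j}\mathbb Q_j\in\mathcal F$. If $g$ is continuous and $\sigma(g)\le0=\mathbb Q_0g$, then $\mathbb Q_jg=0$ for all $j$. By density, $\mathbb Qg=0$ on $\mathcal F$. Now take $g=-\operatorname{dist}(\cdot,\operatorname{supp}\mathbb Q_0)$. By (ii), every point is an atom of some member of $\mathcal F$, so $g=0$ and $\mathbb Q_0$ has full support. $\square$

**Proof of Theorem 1.** Statements (a) and (b) are equivalent by (2). Since $d_{\|\cdot\|^\alpha}\le D^\alpha d_{\rm TV}$, Lemma 1(ii) shows that (a) implies (c) for every $\alpha$.

Suppose that (c) holds. A 1-Lipschitz $f$ with $\operatorname{osc}(f)\le\delta$ satisfies $|f(\boldsymbol\xi)-f(\boldsymbol\zeta)|\le\delta^{1-\alpha}\|\boldsymbol\xi-\boldsymbol\zeta\|^\alpha$. Hence $\gamma^\star(f)\le C\delta^{1-\alpha}$, and (b) holds for small $\delta$.

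*(d) implies (a).* We use Robinson's (1975) mixing argument. Let $\boldsymbol y_0=\mathbb Q_0\boldsymbol g$. Choose $\varrho>0$ so that $\operatorname{conv}\boldsymbol g(\Xi)$ contains every point of its affine hull within $\ell_\infty$-distance $\varrho$ of $\boldsymbol y_0$.

Fix $\mathbb P$ and $\mathbb Q\in\mathcal F$ with $w=d_{\rm W}(\mathbb P,\mathbb Q)>0$. The vector $\boldsymbol e=\mathbb P\boldsymbol g-\boldsymbol y_0$ has $\|\boldsymbol e\|_\infty\le w$. So some distribution $\mathbb S$ satisfies $\mathbb S\boldsymbol g=\boldsymbol y_0-(\varrho/w)\boldsymbol e$. Set
$$u=\frac w\varrho,\qquad v=\frac{w+uD}\theta,\qquad\mathbb P'=\frac{\mathbb P+u\,\mathbb S+v\,\mathbb Q_0}{1+u+v}.$$
Then $\mathbb P'\boldsymbol g=\boldsymbol y_0$. For $h\in\mathcal H$,
$$(1+u+v)(\mathbb P'h-\mathbb Q_0h)\le\theta+w+uD=(1+v)\theta.$$
Thus $\mathbb P'\in\mathcal F$ and $d_{\rm TV}(\mathbb P,\mathcal F)\le u+v$. Lemma 1(ii) gives $\Gamma(\mathcal F)\le1/\varrho+(1+D/\varrho)/\theta$.

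*(a) implies (d).* Fix a finite $\Gamma>0$ with $\Gamma\ge\Gamma(\mathcal F)$. Take $\mathbb Q_0$ and $\kappa=\min a>0$ from Lemma EC.1. Call a loss $g$ *valid* if $\sigma(g)\le0$. Call it *maximal* if it is valid and no other valid loss lies above it. This mirrors the use of undominated valid inequalities in integer programming (Gomory and Johnson 1972). Define the closed subspace
$$V=\{l\in C(\Xi)\mid\mathbb Ql=0\ \ \forall\mathbb Q\in\mathcal F\}.$$

*Step 1: every valid loss lies below a maximal one.* Let $f$ be valid, and let $h\ge f$ be valid. For $\boldsymbol\xi\in\Xi$, choose $\mathbb Q\in\mathcal F$ with an atom of mass at least $\kappa$ at $\boldsymbol\xi$. Then
$$0\ge\mathbb Qh\ge\inf f+\kappa\,(h(\boldsymbol\xi)-\inf f).\tag{EC.1}$$
So $h$ takes values in $[\inf f,\inf f+B]$, where $B=1-(\inf f)/\kappa>0$. By Observation 1 and Lemma 1(i), $h_{\Gamma B}$ is valid.

The set $\mathcal K$ of valid $\Gamma B$-Lipschitz functions above $f$ is therefore nonempty and uniformly bounded. It is closed, so it is compact by the Arzelà–Ascoli theorem. Let $g$ maximize $\mathbb Q_0g$ over $\mathcal K$.

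If $h\ge g$ is valid, then $h_{\Gamma B}\in\mathcal K$, $h_{\Gamma B}\ge h\ge g$, and $\mathbb Q_0h_{\Gamma B}\le\mathbb Q_0g$. Since $\mathbb Q_0$ has full support and $h_{\Gamma B}-g$ is continuous, $h_{\Gamma B}=h=g$. Thus $g$ is maximal.

*Step 2: maximal losses are uniformly regular.* If $g$ is maximal and nonconstant, then $g_{\Gamma\operatorname{osc}(g)}$ is valid and lies above $g$, so it equals $g$. Hence every maximal $g$ satisfies
$$\operatorname{Lip}(g)\le\Gamma\operatorname{osc}(g)\le2\Gamma\|g\|_\infty.\tag{EC.2}$$
Validity is preserved by positive scaling and by adding elements of $V$, and therefore so is maximality. By (EC.1) with $f=0$, the zero function is maximal. Hence every element of $V$ is maximal.

*Step 3: there are finitely many equalities.* By (EC.2), the closed unit ball of $V$ is compact, so $V$ is finite dimensional. Let $g_1,\dots,g_m$ be a basis of 1-Lipschitz functions.

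The vector $\mathbb Q_0\boldsymbol g$ lies in the relative interior of $\operatorname{conv}\boldsymbol g(\Xi)$. Otherwise, some affine function of $\boldsymbol g$ would be nonnegative on $\Xi$, not identically zero, and of $\mathbb Q_0$-mean zero. This contradicts the full support of $\mathbb Q_0$.

*Step 4: the inequalities have a common slack.* Let
$$\mathcal G=\{g\text{ maximal}\mid\|g\|_\infty=\operatorname{dist}_\infty(g,V)=1\},\qquad s(g)=-\mathbb Q_0g\ge0.$$
We claim that $s\ge s_0$ on $\mathcal G$ for some $s_0>0$. If not, take $g_n\in\mathcal G$ with $s(g_n)\to0$. By (EC.2), a subsequence converges uniformly to a continuous $g$. This limit is valid, with $\mathbb Q_0g=0$ and $\operatorname{dist}_\infty(g,V)=1$. But Lemma EC.1(iii) gives $g\in V$, a contradiction.

*Step 5: these constraints describe $\mathcal F$.* Every $\mathbb Q\in\mathcal F$ satisfies $\mathbb Q\boldsymbol g=\boldsymbol0$ and $\mathbb Qg\le0$ for all $g\in\mathcal G$.

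Conversely, let $\mathbb Q\notin\mathcal F$ satisfy $\mathbb Q\boldsymbol g=\boldsymbol0$. The Hahn–Banach theorem gives a continuous valid $f$ with $\mathbb Qf>0$. By Step 1 there is a maximal $g$ with $\mathbb Qg>0$, and in particular $g\notin V$. Let $l\in V$ be nearest to $g$. Then $(g-l)/\|g-l\|_\infty$ belongs to $\mathcal G$ and has positive $\mathbb Q$-mean.

Finally, set
$$\theta=\frac{s_0}{2\Gamma},\qquad\mathcal H=\{0\}\cup\Big\{\frac{\theta\,g}{s(g)}\ \Big|\ g\in\mathcal G\Big\}.$$
The members of $\mathcal H$ are 1-Lipschitz by (EC.2) and Step 4. For $h=\theta g/s(g)$, the inequality $\mathbb Qh-\mathbb Q_0h\le\theta$ is equivalent to $\mathbb Qg\le0$. This proves (3). $\square$

**Proof of Theorem 2.** Suppose that $\mathcal B$ exists. It is self-globalizing by Theorem 1, and $d_{\rm W}(\mathbb P,\mathcal B)\le d_{\rm W}(\mathbb P,\mathcal F)$. The two sets have the same worst-case probabilities, so $\Gamma_{\rm C}(\mathcal F)\le\Gamma(\mathcal B)<\infty$.

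Conversely, let $\Gamma_{\rm C}(\mathcal F)\le\Gamma\in(0,\infty)$. Let $\mathcal A$ be the family of nonempty Borel sets with $\sigma(\mathbf 1_A)<1$, and define
$$\mathcal B=\{\mathbb Q\mid\mathbb QR_{A,2\Gamma}\le\sigma(\mathbf 1_A)\ \ \forall A\in\mathcal A\}.$$
Lemma 1 gives $\mathcal F\subseteq\mathcal B$. Since $\mathbf 1_A\le R_{A,2\Gamma}$, the two sets have the same worst-case probabilities.

It remains to show that $\mathcal B$ is a ball. Take $\mathbb Q_0$ from Lemma EC.1. By compactness and full support, every closed ball of radius $1/(4\Gamma)$ centered in $\Xi$ has $\mathbb Q_0$-mass at least some $q>0$.

For $A\in\mathcal A$, Lemma EC.1(i) shows that $\operatorname{dist}(\cdot,A)$ reaches $1/\Gamma$ on $\Xi$. By connectedness it equals $1/(2\Gamma)$ at some point. Within distance $1/(4\Gamma)$ of that point, $R_{A,\Gamma}-R_{A,2\Gamma}\ge1/4$. Therefore
$$s_A:=\sigma(\mathbf 1_A)-\mathbb Q_0R_{A,2\Gamma}\ge\mathbb Q_0(R_{A,\Gamma}-R_{A,2\Gamma})\ge q/4.$$
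Take $\theta=q/(8\Gamma)$ and $\mathcal H=\{0\}\cup\{\theta R_{A,2\Gamma}/s_A\mid A\in\mathcal A\}$. These functions are 1-Lipschitz, and the resulting ball around $\mathbb Q_0$ is $\mathcal B$. $\square$

**Proof of Theorem 3.** Parts (i) and (ii) follow from Lemma EC.1, since $\sup_{\mathbb Q\in\mathcal F}\mathbb Q[A]$ is attained for closed $A$.

(iii) If $D<1/\Gamma$, every singleton is a $D$-net. By (i), $\mathcal F$ contains all Dirac distributions and has diameter $D$.

Otherwise, fix $0<r<1/\Gamma\le D$, and let $\boldsymbol\xi_0$ be an endpoint of a diameter of $\Xi$. Define
$$A=\{\boldsymbol\xi\in\Xi\mid\|\boldsymbol\xi-\boldsymbol\xi_0\|\in r\mathbb Z\},\qquad A'=\{\boldsymbol\xi\in\Xi\mid\|\boldsymbol\xi-\boldsymbol\xi_0\|\in r(\mathbb Z+\tfrac12)\}.$$
Moving toward $\boldsymbol\xi_0$ reaches $A$ within distance $r$. It also reaches $A'$ within distance $r$, unless the starting point is within $r/2$ of $\boldsymbol\xi_0$. In that case the starting point is within $r$ of a point of $\Xi$ at distance $r/2$ from $\boldsymbol\xi_0$, which lies in $A'$.

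Both sets are thus closed $r$-nets, and they are at least $r/2$ apart. By (i), $\mathcal F$ has two members at Wasserstein distance at least $r/2$. Let $r\to1/\Gamma$.

(iv) The space $V\oplus\mathbb R$ has dimension $m+1$. If one of its elements $l$ vanishes on an $r$-net, then (EC.2) gives
$$\|l\|_\infty\le r\operatorname{Lip}(l)\le r\Gamma\operatorname{osc}(l)\le2r\Gamma\|l\|_\infty.$$
Since $2r\Gamma<1$, we get $l=0$. Restriction to the net is therefore injective, so the net has at least $m+1$ points. $\square$

**Proof of Proposition 1.** The sets $\mathcal C_\gamma=\{f\in C(\Xi)\mid\sigma(f_\gamma)=\sigma(f)\}$, $\gamma\in\mathbb N$, are closed. Their union is the set of continuous losses with a finite shadow price. If this union is not meager, some $\mathcal C_\gamma$ contains a closed ball with center $f^0$ and radius $\varepsilon>0$.

Let $\omega$ be the modulus of continuity of $f^0$, and choose $r>0$ with $\omega(r)+\gamma r<\varepsilon$. For a closed $r$-net $A$, put
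$$f^n=f^0-\varepsilon\min\{1,n\operatorname{dist}(\cdot,A)\}\in\mathcal C_\gamma,$$
and let $\mathbb Q_n\in\mathcal F$ maximize $\mathbb Qf^n$. Since $\mathbb Q_n(f^n)_\gamma\le\sigma(f^n)=\mathbb Q_nf^n$, the distribution $\mathbb Q_n$ is concentrated where $(f^n)_\gamma=f^n$.

If $\operatorname{dist}(\boldsymbol\xi,A)\ge1/n$, comparison with a nearest point of $A$ gives
$$(f^n)_\gamma(\boldsymbol\xi)\ge f^0(\boldsymbol\xi)-\omega(r)-\gamma r>f^n(\boldsymbol\xi).$$
So $\mathbb Q_n$ is concentrated within $1/n$ of $A$, and any weak limit point of $(\mathbb Q_n)$ is a member of $\mathcal F$ carried by $A$. This holds for every closed $r$-net, contrary to the hypothesis. $\square$

**Proof of Corollary 1.** By Theorem 3(i) and Proposition 1, it suffices to find arbitrarily fine finite nets that carry no member of $\mathcal F$. Cover $\Xi$ by finitely many small balls centered in $\Xi$. Form $A$ by drawing one point uniformly and independently from the intersection of each ball with $\Xi$. A distribution carried by $A$ must have an atom in $A$.

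Almost surely, $A$ avoids the countable set in (i), its first coordinates avoid the atoms of the marginal in (ii), and it is disjoint from its reflection in (iii). This settles these three cases.

In (iv), the weak closure of the generating family is compact and consists of product distributions with the given mean. Every member of $\mathcal F$ is a mixture of these. If a member is carried by $A$, so is almost every component of the mixture. Almost surely, the points of $A$ differ pairwise in every coordinate. Since $I\ge2$, a product distribution on $A$ is then a Dirac distribution, necessarily at the given mean. Almost surely that point is not in $A$. $\square$

**Proof of Theorem 4.** For sufficiency, repeat the proof that (d) implies (a) with $w=d_{\mathcal L}(\mathbb P,\mathbb Q)$. That argument used only $|\mathbb Pl-\mathbb Ql|\le w$ for $l\in\{g_1,\dots,g_m\}\cup\mathcal H$, together with $\operatorname{osc}(h)\le D$ for $h\in\mathcal H$. If $w=0$, then $\mathbb P\in\mathcal F$.

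For necessity, let $\Gamma\in(0,\infty)$ bound the unit shadow price for $d_{\mathcal L}$. Since $d_{\mathcal L}\le d_{\rm W}$, it also bounds the one for $d_{\rm W}$, so Steps 1–5 above apply. Let $g$ be maximal and nonconstant, and put $\gamma=\Gamma\operatorname{osc}(g)$. The family $\mathcal L_0$ of members of $\mathcal L$ vanishing at a fixed point is compact and convex. Sion's theorem gives the following duality (compare Husain 2020):
$$0\ge\sup_{\mathbb P,\ \mathbb Q\in\mathcal F}\ \min_{\ell\in\mathcal L_0}\{\mathbb P(g-\gamma\ell)+\gamma\mathbb Q\ell\}=\min_{\ell\in\mathcal L_0}\{\max(g-\gamma\ell)+\gamma\,\sigma(\ell)\}.$$
For a minimizer $\ell$, the function $\gamma\ell+\max(g-\gamma\ell)$ is valid and lies above $g$, so it equals $g$. Thus $g\in2\Gamma\|g\|_\infty\mathcal L$. The basis in Step 3 can therefore be scaled into $\mathcal L$, and the family in Step 5 satisfies $\mathcal H\subseteq\mathcal L$. $\square$

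**Proof of Proposition 2.** (i) The set $\mathcal P(\Xi)$ is clearly self-globalizing. Conversely, let $\Gamma\in(0,\infty)$ bound the unit shadow price. For continuous $f:\Xi\to[0,1]$, put
$$Tf(\boldsymbol\xi)=\max_{\boldsymbol\zeta\in\Xi}\{f(\boldsymbol\zeta)-\Gamma\|\boldsymbol\zeta-\boldsymbol\xi\|^\rho\}.$$
This is again continuous with values in $[0,1]$. The cell argument of Lemma 1(i) applies because the cost is uniformly continuous, and it gives $\sigma(Tf)\le\sigma(f)$. Taking $n$ equal steps along a segment shows that $T^nf\ge\max f-\Gamma n^{1-\rho}D^\rho$. Hence $\sigma(f)=\max f$ for all such $f$. By the Hahn–Banach theorem, $\mathcal F=\mathcal P(\Xi)$.

(ii) Let $\mathcal F=\mathcal P(A)$ and $0\le f\le1$. Then $\mathbb Pf-\sigma(f)\le\mathbb P[\Xi\setminus A]$. This mass is singular with respect to every member of $\mathcal F$, and $\lim_{t\to\infty}\phi(t)/t>0$. So $\mathcal F$ is self-globalizing.

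Conversely, let $\mathcal F$ be self-globalizing, let $f$ be continuous, and let $\mathbb Q\in\mathcal F$ attain $\sigma(f)$. For small $s>0$, give $\mathbb Q$ the density $1+s(f-\mathbb Qf)$. This raises the mean of $f$ by $s\operatorname{Var}_{\mathbb Q}(f)$ at divergence $o(s)$, because $\phi'(1)=0$. Hence $f$ is $\mathbb Q$-almost surely constant.

Let $A=\{\boldsymbol\xi\mid\delta_{\boldsymbol\xi}\in\mathcal F\}$, which is closed, and take $\boldsymbol\xi\notin A$. Since $\mathcal F$ is closed, some closed ball around $\boldsymbol\xi$ carries no member. Take a continuous $f\ge0$ that is positive at $\boldsymbol\xi$ and vanishes off this ball. Its maximizer puts mass outside the ball, so $\sigma(f)=0$. Thus no member charges the neighborhood $\{f>0\}$ of $\boldsymbol\xi$. It follows that $\mathcal F\subseteq\mathcal P(A)$. Convexity and closedness give the reverse inclusion. $\square$

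**Proof of Theorem 5.** Choose a finite $K\subseteq\Xi$ and $\varrho>0$ such that $\operatorname{conv}\boldsymbol g(K)$ contains the closed ball of radius $\varrho$ around $\boldsymbol y_0$. Each $p\in\mathcal N$ then has $0\le v\le1$ and $\|\boldsymbol\lambda\|\le1/\varrho$. So there is $B\ge1$ with $p\le B$ on $K$ for all $p\in\mathcal N$. We record two facts.

The first is the classical moment duality (Isii 1962):
$$\text{every loss }0\le f\le1\text{ lies below some }p\in\mathcal N\text{ with }v=\sigma(f).\tag{EC.11}$$
Indeed, $U(\boldsymbol y)=\sup\{\mathbb Qf\mid\mathbb Q\boldsymbol g=\boldsymbol y\}$ is concave and bounded on its domain. It has a supergradient $\boldsymbol\lambda$ at the interior point $\boldsymbol y_0$, and
$$f(\boldsymbol\xi)\le U(\boldsymbol g(\boldsymbol\xi))\le\sigma(f)+\boldsymbol\lambda^\top(\boldsymbol g(\boldsymbol\xi)-\boldsymbol y_0).$$

For the second, put $w(\boldsymbol\xi)=\varrho/(\varrho+\|\boldsymbol g(\boldsymbol\xi)-\boldsymbol y_0\|)$. By the choice of $K$, some $\mathbb Q\in\mathcal F_{\rm M}$ places mass $w(\boldsymbol\xi)$ at $\boldsymbol\xi$ and the rest on $K$. Let $p\in\mathcal N$ and $f=\min\{p/B,1\}$. If $p(\boldsymbol\xi)\le B$, then $\mathbb Qf=v/B\ge\sigma(f)$. Therefore
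$$\sigma(f_\gamma)-\sigma(f)\ge w(\boldsymbol\xi)\,(f_\gamma(\boldsymbol\xi)-f(\boldsymbol\xi)).\tag{EC.12}$$
If $p(\boldsymbol\xi)>B$, the right-hand side is zero, so (EC.12) holds for every $\boldsymbol\xi$.

(i) Suppose that the truncations are $L$-Lipschitz. For $0\le f\le1$ and $p$ from (EC.11), we have $f_L\le\min\{p,1\}\le p$, so $\sigma(f_L)=\sigma(f)$.

Conversely, let $\Gamma(\mathcal F_{\rm M})\le\Gamma\in(0,\infty)$. By (EC.12), $f=\min\{p/B,1\}$ equals $f_\Gamma$ and is thus $\Gamma$-Lipschitz. Hence $\min\{p,1\}=\min\{Bf,1\}$ is $B\Gamma$-Lipschitz.

(ii) *Upper bound.* Below, $C$ denotes constants that depend only on $I$, $k$ and $\boldsymbol y_0$. The polynomials in $\mathcal N$ are nonnegative and have bounded coefficients. We claim that
$$\|\nabla p(\boldsymbol\xi)\|\le C(1+\|\boldsymbol\xi\|)^\beta\qquad\text{whenever }p\in\mathcal N\text{ and }p(\boldsymbol\xi)\le1.\tag{EC.13}$$
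We use the Taylor argument behind Glaeser's (1963) inequality. Within distance one of $\boldsymbol\xi$, the Hessian of $p$ has norm at most $C(1+\|\boldsymbol\xi\|)^{2k-2}$. Take a step of length $h=(1+\|\boldsymbol\xi\|)^{1-k}\le1$ against the gradient. Nonnegativity gives $0\le1-h\|\nabla p(\boldsymbol\xi)\|+C$, which is (EC.13) for $I\ge2$.

For $I=1$ it suffices to treat $|\xi|\ge1$. The polynomial $\bar p(z)=z^{2k}p(1/z)$ is nonnegative and has bounded coefficients. At $z=1/\xi$ it is at most $z^{2k}$. The same argument with step $|z|^k$ gives $|\bar p'(z)|\le C|z|^k$. Hence
$$|p'(\xi)|=\Big|\frac{2k\,p(\xi)}\xi-\xi^{2k-2}\,\bar p'(1/\xi)\Big|\le2k+C|\xi|^{k-2},$$
which proves (EC.13).

If $\beta=0$, then (EC.13) and part (i) show that $\mathcal F_{\rm M}$ is self-globalizing.

Now let $\beta>0$ and $\gamma\ge1$. Given $0\le f\le1$, take $p$ from (EC.11) and set $\ell=\min\{p,1\}$. Since $0\le\ell\le1$, only points within distance one of $\boldsymbol\xi$ matter in the definition of $\ell_\gamma(\boldsymbol\xi)$. By (EC.13), $\ell_\gamma(\boldsymbol\xi)=\ell(\boldsymbol\xi)$ whenever $\|\boldsymbol\xi\|\le R:=(\gamma/C)^{1/\beta}-2$. The moment of $\|\boldsymbol\xi\|^{2k}$ is fixed on $\mathcal F_{\rm M}$. For large $\gamma$, Markov's inequality therefore gives
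$$\sigma(f_\gamma)\le\sigma(\ell)+\sup_{\mathbb Q\in\mathcal F_{\rm M}}\mathbb Q[\|\tilde{\boldsymbol\xi}\|>R]\le\sigma(f)+CR^{-2k}.$$
This is the upper bound on $\Delta(\gamma)$.

*Lower bound.* Let $\beta>0$ and $R\ge1$, and define
$$q(\boldsymbol\xi)=\xi_1^{k-1}\xi_2\quad\text{if }I\ge2,\qquad q(\xi)=\xi^{k-1}(\xi/R-1)\quad\text{if }I=1.$$
There is $c_0>0$, independent of $R$, such that $p=c_0q^2\in\mathcal N$. Put $t=\sqrt{B/c_0}$ and $\boldsymbol\xi_R=R\boldsymbol e_1$. Then $q(\boldsymbol\xi_R)=0$.

Move $\boldsymbol\xi_R$ a distance $tR^{-\beta}$, along $\boldsymbol e_2$ if $I\ge2$ and to the right if $I=1$. At the new point $q\ge t$, so $p\ge B$. For $f=\min\{p/B,1\}$ this gives
$$f_\gamma(\boldsymbol\xi_R)-f(\boldsymbol\xi_R)\ge1-\gamma tR^{-\beta}.$$
Also $w(\boldsymbol\xi_R)\ge R^{-2k}/C$. For large $\gamma$, choose $R=(2\gamma t)^{1/\beta}$. Then (EC.12) yields $\Delta(\gamma)\ge c\,\gamma^{-2k/\beta}$. In particular, $\mathcal F_{\rm M}$ is not self-globalizing. $\square$

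**Proof of Proposition 3.** Apply (EC.11) to the set with mean $\boldsymbol\mu$ and covariance exactly $\boldsymbol\Sigma$. Its moment vector is interior because $\boldsymbol\Sigma\succ\boldsymbol0$. We obtain a nonnegative quadratic $p\ge f$, which can be written as
$$p(\boldsymbol\xi)=p_0+(\boldsymbol\xi-\boldsymbol c)^\top\boldsymbol A(\boldsymbol\xi-\boldsymbol c),\qquad p_0\ge0,\quad\boldsymbol A\succeq\boldsymbol0.$$
The worst-case expectation over that smaller set is $p(\boldsymbol\mu)+\langle\boldsymbol A,\boldsymbol\Sigma\rangle$. Since $\boldsymbol A\succeq\boldsymbol0$, this number also bounds $\mathbb Qp$ on $\mathcal F$. It therefore equals $\varepsilon$, and $\sigma(p)=\varepsilon$.

Write $s^2=\lambda_{\min}(\boldsymbol\Sigma)$. Then $\lambda_{\max}(\boldsymbol A)\le\varepsilon/s^2$, and
$$\|\nabla p\|^2\le4\lambda_{\max}(\boldsymbol A)\,p.$$
So $\min\{p,1\}$ lies above $f$, has worst-case expectation $\varepsilon$, and is $(2\sqrt\varepsilon/s)$-Lipschitz. This proves the bound.

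For equality, let $\boldsymbol u$ be a unit eigenvector of $\boldsymbol\Sigma$ with eigenvalue $s^2$, and put $t=s/\sqrt\varepsilon$. Let $f$ be the indicator of $\{|\boldsymbol u^\top(\boldsymbol\xi-\boldsymbol\mu)|\ge t\}$. For $b\in(s,t]$, the distribution with mass $s^2/(2b^2)$ at each of $\boldsymbol\mu\pm b\boldsymbol u$ and the rest at $\boldsymbol\mu$ belongs to $\mathcal F$. The case $b=t$ and Chebyshev's inequality give $\sigma(f)=\varepsilon$.

If $\sigma(f_\gamma)=\varepsilon$, then for $b\in(s,t)$,
$$\frac{s^2}{b^2}\big(1-\gamma(t-b)\big)\le\frac{s^2}{t^2},$$
that is, $\gamma\ge(t+b)/t^2$. Letting $b\to t$ gives $\gamma^\star(f)\ge2/t=2\sqrt\varepsilon/s$. $\square$
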